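# Feature Purity Can Be Transient in Contrastive Learning: Sharp Lifetimes and Zero-Shot Cutoffs in a Sparse Coding Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Zhang, Li and Wang (NeurIPS 2025) explain the benefit of recaptioning through feature purity: after training on cleaned image-text pairs, each neuron is aligned with one of $d$ latent features. We show that even perfect captions need not make this state permanent. We run gradient descent on their population spectral loss, with fixed biases and no weight decay, starting from a pure state. Each feature occurs with probability $C_z/d$. For a constant $\theta<1/5$, we assume noise variance at most $d^{-1-2\theta}$, that each neuron carries at least a $d^{-\theta}$ share of its feature, and that the biases separate signal from noise.

Suppose every feature is shared by several neurons whose small residual weights are Gaussian. Then at time $\gamma d^2\log d/C_z^2$, for $0<\gamma<1-\theta$, every neuron has purity $1/(1+\Theta(d^{2\gamma-1}))$. Purity thus drops from $1-o(1)$ to $o(1)$ at $\gamma=1/2$. On a zero-shot task with two-feature prompts, the worst-case out-of-domain accuracy is $1-o(1)$ for $\gamma<3/4$ and $o(1)$ for $\gamma>3/4+\theta/4$. For general residuals that distinguish neurons sharing a feature, we determine the lifetime of purity up to an additive $O(d^2)$. With one neuron per feature, purity lasts polynomially longer.

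## 1 Introduction

A common way to explain contrastive learning is to show that training produces *pure* neurons, each aligned with a single latent feature. Sun et al. [1] take this approach for two ReLU encoders trained on image-text pairs. In their account, misaligned captions make neurons mix features, and recaptioning removes the cause. With $m=d^{1.01}$ neurons and $\Theta(d^2\log d)$ iterations, their Theorem 4.4 leaves only an $O(1/d)$ fraction of each neuron's squared norm outside one feature. Their Theorem 4.5 deduces accurate zero-shot classification under a distribution shift.

These weights are described as converged. Yet the closest related guarantees [2, 3] end at time $d^{1.99}$, and none of the three papers says what happens later. This leaves a question about how far the results can be extended:

> How long does a pure state survive further training, and can better captions make it last?

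Table 1: Purity results for contrastive learning on sparse coding data. Time $t$ is the step size times the number of iterations.

| Work | Loss | Weight decay | Range covered | Loss of purity |
|---|---|---|---|---|
| Wen & Li [2] | InfoNCE | yes | $d^{1.01}\le t\le d^{1.99}$ | not addressed |
| Liao et al. [3] | InfoNCE | yes | $d^{1.01}\le t\le d^{1.99}$ | not addressed |
| Sun et al. [1] | spectral | no | $\Theta(d^2\log d)$ iterations | not addressed |
| **This paper** | spectral | no | from a pure state to $t\approx(1-\theta)d^2\log d/C_z^2$ | matching bounds on its time |

**Contributions.** We study the encoders and the population loss of [1], with fixed biases and small noise. Training starts from a pure state of the form given in their Theorem 4.4, subject to the quantitative conditions of Definition 3.2. We do not analyze how that state is reached. To our knowledge, these are the first matching bounds on the lifetime of purity in contrastive learning.

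**1. The lifetime of purity.** Suppose the residual weights have size $\delta$, some neurons sharing a feature differ by $\Omega(\delta)$ in the sense of (5), and the misalignment probability is at most $\delta$. Then the residuals reach a small tolerance $\lambda$ at time $(d/C_z)^2(\log(\lambda/\delta)+O(1))$. Making the captions perfect changes only the $O(1)$ term.

**2. An example in which every neuron becomes impure.** If all features are shared and the residuals are Gaussian, purity has a cutoff at time $d^2\log d/(2C_z^2)$. It then falls to nearly $d^{-1+2\theta}$. The smallest possible purity of a vector in the span of the features is $1/d$.

**3. A separate cutoff for zero-shot accuracy.** In the same example, with two-feature prompts, robustness to the shifts of [1] outlives purity by a factor of about $3/2$ in time. Afterwards one admissible shift makes every class misclassified, although unshifted images are still classified correctly.

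### 1.1 Related Works

**Feature purity.** Allen-Zhu and Li [4] showed that supervised training accumulates dense mixtures of features, and that these cause adversarial vulnerability. The shift in our Theorem 4.4 uses their idea of aligning a perturbation with the mixture. Zhang et al. [5] showed that supervised ReLU networks absorb uncorrelated features, at a cost in out-of-domain accuracy. Mixed neurons can also result from initialization [6] or from a rate constraint [7]. Xue et al. [8] showed that contrastive training can learn a subclass feature and later forget it. In our example no feature is forgotten, and mixing is caused by the surplus of neurons.

**Duplicated neurons.** Fukumizu and Amari [9] observed that duplicating a neuron can turn a minimum into a saddle. Splitting steepest descent [10] uses this to grow networks, and Li et al. [11] obtain logarithmic escape times for a network of two ReLU neurons. Our instability is of this known type. We identify its direction and rate for the contrastive loss, and follow it until the residuals are polynomially *larger* than the weights at the saddle.

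**Techniques.** Treating a ReLU network with stable activations as a gated linear network follows Saxe et al. [12]. Controlling the difference of two factors separately from their sum is an idea from asymmetric matrix factorization [13].

## 2 Problem Formulation and Algorithm

Let $f$ and $h$ be the image and text encoders. Let $(x,y)$ be a matched pair and $y^-$ an independent text. The population form of the spectral loss [14] used in [1] is

$$L=-\mathbb E\langle f(x),h(y)\rangle+\frac{\kappa}{2}\,\mathbb E\langle f(x),h(y^-)\rangle^2. \tag{1}$$

The constant $\kappa>0$ absorbs the temperature and the number of negatives.

Write $p=C_z/d$ for the frequency of a feature. The encoders below are positively homogeneous in their weights and biases. Rescaling all parameters therefore maps gradient descent for one $\kappa$ to gradient descent for any other, with the same step size. We set $\kappa=1/p$.

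### 2.1 Training Framework

The weights follow gradient descent on (1) with step size $\eta=O(1)$. As in the last training phase of [1], the biases are fixed and there is no weight decay. Iteration $n$ takes place at time $t=\eta n$, and we interpolate linearly between iterates. The *slow time* is

$$\tau=p^2t.$$

At each step, the gradient of each weight vector may carry an arbitrary error of norm at most $\delta d^{-3}$, with $\delta$ as in Definition 3.2. If $\eta$ is constant and the input dimension is polynomial in $d$, this covers SGD with fresh batches of sufficiently large polynomial size, by Chebyshev's inequality and a union bound over the steps.

### 2.2 Downstream Tasks

Given prompts $y_1,\dots,y_K$, the zero-shot prediction for an image $x$ is the index $l$ that maximizes $\langle f(x),h(y_l)\rangle$.

## 3 Technical Assumptions and Setups

Fix a constant $\theta\in(0,1/5)$ and put $\varepsilon=d^{-2\theta}$. Throughout, $d$ is large, $C$ and $c$ denote positive constants independent of $d$, and $\widetilde O$ hides powers of $\log d$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

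### 3.1 Backbone of the Encoders

**Definition 3.1.** Let $\mathrm{soft}_b(u)=\max(u-b,0)-\max(-u-b,0)$. For $i\in[m]$,

$$f_i(x)=\mathrm{soft}_{b_i}(w_i^\top x),\qquad h_i(y)=\mathrm{soft}_{b_i}(v_i^\top y).$$

### 3.2 Data Model

**Assumption 3.1.** A matched pair is $x=\mathbf Mz+\xi$, $y=\mathbf Hz'+\xi'$, where:

(a) $\mathbf M,\mathbf H\in\mathbb R^{d_1\times d}$ have orthonormal columns.

(b) The coordinates of $z$ are independent. Each equals $\pm1$ with probability $p/2$ apiece, and $0$ otherwise.

(c) The features are divided into pairs $\{j,\bar j\}$. Independently for each pair, $z'$ swaps the two coordinates of $z$ with probability $\nu\in[0,1/2]$ and copies them otherwise.

(d) $\xi,\xi'$ are independent $\mathcal N(0,\sigma^2I)$ vectors with $0<\sigma^2\le d^{-1-2\theta}$.

Part (c) realizes the misalignment model of [1] with $C_s=\nu$, up to $O(1/d)$. Perfect captions have $\nu=0$, and their recaptioned data correspond to $\nu=O(1/d)$.

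Gradient descent commutes with rotations, so we take $\mathbf M_k=\mathbf H_k=e_k$. Let $\Pi$ be the projection onto the first $d$ coordinates. The *purity* of a weight vector is

$$\mathrm{pur}(w)=\max_{k\le d}\frac{(e_k^\top w)^2}{\|w\|^2}. \tag{2}$$

### 3.3 Pure States

Divide the neurons into nonempty groups $G_1,\dots,G_d$. Give neuron $i$ a fixed *share* $\pi_i\ge d^{-\theta}$, with the shares summing to one in each group. For $i\in G_j$ write

$$b_i=\sqrt{\pi_i}\,\beta_i,\quad w_i=\sqrt{\pi_i}\big((a_i+\beta_i)e_j+r_i\big),\quad v_i=\sqrt{\pi_i}\big((a_i'+\beta_i)e_j+s_i\big), \tag{3}$$

where $r_i,s_i\perp e_j$. We call $a_i,a_i'$ the *amplitudes* and $r_i,s_i$ the *residuals*. The average over a group is $\mathsf A[q]=\sum_{i\in G_j}\pi_iq_i$.

To treat both concentrated and spread-out residuals, we use, for $1\le D\le\sqrt d$, the norm

$$N(r)=\max\Big\{\max_{k\le d}|e_k^\top r|,\ \|r\|/D\Big\}. \tag{4}$$

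For $D=1$ this is the Euclidean norm.

**Definition 3.2.** Let $d^{-O(1)}\le\delta\le\varepsilon/D$. A state is *$(\delta,D)$-pure* if, for some $\beta\ge\sigma\log^2d$ and all $i$:

(a) $\beta\le\beta_i\le1/2$;

(b) $a_i$ and $a_i'$ are within $\varepsilon$ of $a_*=\sqrt{1-\nu}$;

(c) $N(r_i),N(s_i)\le\delta$.

We then put $\mu_*=\min\{d^{-\theta},\beta/\log^2d\}$.

Condition (a) places the biases between noise and signal. Condition (b) says that the amplitudes have converged, since $a_*$ minimizes (1) when noise and residuals vanish.

The *seed* of a neuron measures how it initially differs from its group:

$$u_i=U_i-\mathsf A[U],\qquad U_i=\tfrac12\Pi\big(r_i(0)+s_i(0)\big). \tag{5}$$

**Definition 3.3.** A *Gaussian pure state* has $\pi_i\le1/2$, $a_i=a_i'=1$ and $d^{-\theta}\log^2d\le\beta_i\le1/2$ for all $i$. For $i\in G_j$, the coordinates of $r_i$ and $s_i$ in $[d]\setminus\{j\}$ are $\mathcal N(0,d^{-2})$, all independent. The components outside the first $d$ coordinates are arbitrary, of norm at most $d^{-1/2}$.

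With high probability such a state has purity $1-O(1/d)$ and satisfies the conclusion of [1, Theorem 4.4]. Equal groups at the width $m=d^{1.01}$ of [1] correspond to $\theta=0.01$.

### 3.4 Zero-Shot Generalization on Image Classification

Fix a constant $K\ge2$. Class $k$ has code $c_k=e_{2k-1}+e_{2k}$. Its prompt is $y_k=\mathbf Hc_k+\xi'_k$, and its images are

$$x=\mathbf M\mathbf Pc_k+\xi,$$

with noise as in Assumption 3.1. The shift $\mathbf P$ is *admissible* if all entries of $\mathbf P-I$ have absolute value at most $d^{-1/2}$. This is an instance of the out-of-domain task in [1, Section 3.4].

## 4 Main Results

Assumption 3.1 and the training framework of Section 2.1 are in force throughout.

### 4.1 Intuition and Informal Insights

**(I) Two copies of a neuron gain by separating.** Give two equal neurons for feature $j$ the residuals $u$ and $-u$, in both encoders. The first-order effects cancel. The similarity gains the term $(u^\top z)(u^\top z')$ whenever feature $j$ is present in both inputs. On matched pairs this term has mean about $p^2\|u\|^2$, while its second-order cost on negative pairs is about $p^3\|u\|^2$. So $u$ grows at rate $p^2$. The gain comes from *correct* captions, which is why recaptioning cannot remove it.

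**(II) The growth can continue long after purity is lost.** An input contains few features, so activations depend on individual coordinates of the residual. A spread-out residual can reach norm close to $\sqrt d$ before activations change.

**(III) Robustness fails later than purity.** Since first-order effects cancel, a shift harms the score through a product of two residuals. For spread-out residuals of norm $\rho$, this product is about $\rho^2/\sqrt d$. Purity is lost at $\rho\approx1$, and robustness at $\rho\approx d^{1/4}$.

### 4.2 The Lifetime of Feature Purity

We first describe the trajectory.

**Theorem 4.1 (Dynamics from a pure state).** *Start from a $(\delta,D)$-pure state, and let $\nu\le\delta$. There are constants $C_0,C_1$ such that, for all $0\le\tau\le\tau_*:=\log(\mu_*/\delta)-C_1$ and all $i$,*

$$N(r_i-e^\tau u_i),\ N(s_i-e^\tau u_i)\ \le\ C_0\,\delta\,\big(1+\tau+d^{-\theta}e^\tau\big). \tag{6}$$

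*On this interval $a_i,a_i'=1+o(1)$, and $\|\Pi\mathsf A[a'r]\|=o(1)$ in every group.*

**Remark 4.1.** For large $D$, the residual norms can reach order $D\mu_*\gg1$. The theorem therefore extends far beyond a small Euclidean neighborhood of the starting point.

Let $T_\lambda$ be the first time $t$ at which some $w_i$ or $v_i$ has purity at most $1-\lambda^2$.

**Theorem 4.2 (Lifetime).** *Fix $c_0>0$. Start from a $(\delta,1)$-pure state, and let $C_2\delta\le\lambda\le\mu_*/C_2$ for a sufficiently large constant $C_2$.*

*(a) (Clean or recaptioned data.) If $\nu\le\delta$ and $\max_i\|u_i\|\ge c_0\delta$, then*

$$T_\lambda=\frac{d^2}{C_z^2}\Big(\log\frac\lambda\delta+O(1)\Big).$$

*The lower bound holds without the condition on the seeds.*

*(b) (Raw data.) If $\nu\ge1/\log d$, then $T_\lambda=\Theta(\lambda d^2/\nu)$.*

*(c) (No shared features.) If $m=d$ and $\nu\le\delta d^{-\theta}$, then $T_\lambda\ge d^{2+\theta/2}/C_z^2$.*

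**Remark 4.2.** Take $\delta$ and $\lambda$ of order $d^{-1/2}$, the purity level of [1]. With constant $\nu$ this level lasts for time $\Theta(d^{3/2})$. Under the seed condition, recaptioning extends it to $\Theta(d^2)$, and perfect captions do no better. Part (c) shows that this limit comes from shared features.

**Theorem 4.3 (Cutoff for purity).** *Start from a Gaussian pure state, and let $\nu=O(1/d)$. Fix $\gamma\in(0,1-\theta)$. With probability $1-o(1)$, at time $t=\gamma d^2\log d/C_z^2$, every neuron satisfies*

$$\mathrm{pur}(w_i),\ \mathrm{pur}(v_i)=\frac1{1+\Theta(d^{2\gamma-1})}. \tag{7}$$

**Remark 4.3.** The level $1-O(1/d)$ is lost for every $\gamma>0$. For $\gamma>1/2$, every neuron is asymptotically orthogonal to every feature. Thus even the weaker conclusion that each feature has *some* pure neuron fails.

### 4.3 Performance on Downstream Tasks

**Theorem 4.4 (Cutoff for zero-shot accuracy).** *In the setting of Theorem 4.3, consider the task of Section 3.4. With probability $1-o(1)$ over the initial state, the following hold for every class.*

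*(a) If $\mathbf P=I$, the accuracy is $1-o(1)$.*

*(b) If $\gamma<3/4$, the accuracy is $1-o(1)$ uniformly over admissible $\mathbf P$.*

*(c) If $\gamma>3/4+\theta/4$, the accuracy is $o(1)$ for an admissible $\mathbf P$ that depends only on the initial state.*

**Remark 4.4.** For $1/2<\gamma<3/4$, the model is robust although it has no pure neuron, so purity is not necessary for success on this task. For $\theta=0.01$, robustness is lost between $\gamma=0.75$ and $\gamma=0.7525$. If all $\pi_i$ and $\beta_i$ are bounded below by a constant, the assumptions remain valid for every smaller $\theta$, and the threshold is exactly $3/4$.

## 5 Conclusion

In the model of [1], a pure state with shared features can be a temporary stage of training, even with perfect captions. In our Gaussian example, purity and out-of-domain robustness end at two different constant multiples of $d^2\log d$. A guarantee based only on reaching a pure state therefore cannot extend beyond this time scale.

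Our analysis starts at a pure state and stops before activations change. It does not cover weight decay, trained biases, small batches or the InfoNCE loss, so it does not decide whether the windows in [2, 3] can be extended.

---

## A Preliminaries

### A.1 Proof Sketch

Appendix B shows that a neuron almost always fires exactly when its own feature is present. This reduces the loss to an explicit polynomial and gives the equations of motion.

Appendix C proves Theorem 4.1. The residuals obey a nearly linear equation as long as the amplitudes stay near one. The main difficulty is that large residuals could move the amplitudes, and two energy estimates rule this out.

Appendix D proves Theorems 4.2 and 4.3, and Appendix E proves Theorem 4.4. No result of [1] is used.

### A.2 Notation and Induction Hypothesis

Dots denote derivatives in $\tau$, which exist between iterates. We write $r_{i,k}=e_k^\top r_i$, and likewise for other vectors. Put $\alpha_i=a_i+\beta_i$ and $\alpha_i'=a_i'+\beta_i$. A hat denotes division by $\sqrt{\pi_i}$, so that

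$$\hat w_i=\alpha_ie_j+r_i,\qquad \langle f,h\rangle=\sum_i\pi_i\hat f_i\hat h_i.$$

Both inputs have covariance $p\Lambda$, where

$$\Lambda=\Pi+(\sigma^2/p)I,\qquad \sigma^2/p=O(\varepsilon).$$

Let $\|r\|_\Lambda^2=r^\top\Lambda r$. In each group define

$$\chi=\frac{1-\nu-\mathsf A[aa']}{p},\quad R=\mathsf A[a'r],\quad S=\mathsf A[as],\quad Q=\mathsf A[rs^\top],$$

$$\phi_i=r_i^\top\Lambda R,\qquad\psi_i=s_i^\top\Lambda S.$$

Let $\mu(\tau)$ be the maximum of $\delta$ and all values of $N(r_i),N(s_i)$ up to time $\tau$. Put $\omega=d^{-5\theta/4}$. The induction hypothesis is that, up to the current time and in all groups,

$$\mu\le\mu_*,\qquad |a_i-a_*|,\ |a_i'-a_*|\le\omega,\qquad p|\chi|\le\varepsilon\log d. \tag{H}$$

In each application (H) holds strictly at time zero, and we show that it implies strictly better bounds. By continuity it then holds on the whole interval considered.

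We often use $\sqrt p=O(\varepsilon)$ and the following consequences of (H):

$$p\|r_i\|^2,\ p\|s_i\|^2,\ p\|Q\|\le pD^2\mu^2\le C\mu^2\le C\varepsilon. \tag{8}$$

## B Technical Lemmas

For $i\in G_j$ define the *gated neurons*

$$f_i^\circ=\mathbf 1_{z_j\ne0}\,(\hat w_i^\top x-\beta_iz_j),\qquad h_i^\circ=\mathbf 1_{z_j'\ne0}\,(\hat v_i^\top y-\beta_iz_j').$$

Let $L^\circ$ be the loss (1) with $\hat f_i,\hat h_i$ replaced by $f_i^\circ,h_i^\circ$.

**Lemma B.1 (Stable activations).** *Under (H), the difference between the gradients of $L$ and $L^\circ$ is smaller in norm than every inverse power of $d$.*

*Proof.* Consider the event that $z$ has at most $\log d$ nonzero coordinates and that $|\hat w_i^\top\xi|\le\sigma\|\hat w_i\|\log d$ for all $i$. Since $m\le d^{1+\theta}$, its complement has probability at most

$$(eC_z/\log d)^{\log d}+2m\,e^{-(\log d)^2/2},$$

which is smaller than every inverse power of $d$.

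We have $\|\hat w_i\|\le2+D\mu$ and $\sigma D\le1$. So on this event

$$|\hat w_i^\top x-\alpha_iz_j|\le2(\mu+\sigma)\log d\le\frac{4\beta}{\log d}<\min(\beta_i,a_i). \tag{9}$$

Hence $\hat f_i$ and $f_i^\circ$ agree, and so do their gradients. The same argument applies to texts.

We may differentiate under the expectation, because $\sigma>0$ gives the kinks probability zero. Pair the integrand of either gradient with a unit vector. It is bounded by a sum of $O(m)$ products of at most four absolute values of affine forms in the inputs, with coefficient norms $\mathrm{poly}(d)$. Its second moment is therefore $\mathrm{poly}(d)$. Cauchy–Schwarz on the exceptional event finishes the proof. ∎

**Lemma B.2 (The gated loss).** *We have*

$$L^\circ=-\sum_i\pi_iJ_i+\frac1{2p}\sum_{i,k}\pi_i\pi_kF_{ik}F'_{ik},$$

*where $J_i=\mathbb E f_i^\circ h_i^\circ$, $F_{ik}=\mathbb Ef_i^\circ f_k^\circ$ and $F'_{ik}=\mathbb Eh_i^\circ h_k^\circ$. Put $\tilde a_i=a_i+\sigma^2\alpha_i$. For $i\in G_j$,*

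$$J_i=(1-\nu)p\,a_ia_i'+\nu p^2(a_is_{i,\bar j}+a_i'r_{i,\bar j})+p^2r_i^\top\Gamma_js_i,$$

$$F_{ik}=\begin{cases}p\,(a_ia_k+\sigma^2\alpha_i\alpha_k+p\,r_i^\top\Lambda r_k),&k\in G_j,\\ p^2(\tilde a_ir_{k,j}+\tilde a_kr_{i,l}+p\,r_i^\top\Lambda r_k),&k\in G_l,\ l\ne j.\end{cases}$$

*Here $\Gamma_j$ is a symmetric operator on $e_j^\perp$ with $\|\Gamma_j-\Pi\|\le3\nu$ on that space. The formula for $F'$ is the same with $(a',\alpha',s)$ in place of $(a,\alpha,r)$.*

*Proof.* The first formula follows from the independence of the two inputs in a negative pair.

For $J_i$, the noise terms are independent and centered, so they drop out. Both gates are open in two cases.

- With probability $(1-\nu)p$, the pair $\{j,\bar j\}$ is not swapped and $z_j\ne0$. The pair then contributes $a_ia_i'+p\,r_{i,\bar j}s_{i,\bar j}$.
- With probability $\nu p^2$, it is swapped and both coordinates are nonzero. It then contributes $a_is_{i,\bar j}+a_i'r_{i,\bar j}$.

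In both cases the other features have cross-covariance $p((1-\nu)I+\nu W)$, where $W$ swaps each pair. So $\Gamma_j$ equals $1-\nu$ on $e_{\bar j}$, equals $(1-\nu+\nu p)((1-\nu)I+\nu W)$ on the other features, and vanishes elsewhere. The norm bound follows.

For $F_{ik}$, condition on the relevant gates being open and write

$$f_i^\circ=a_iz_j+\alpha_i\xi_j+r_i^\top x.$$

The coordinates remain independent and centered, so only equal coordinates contribute to the product. Since $r_{i,j}=0$, and $r_{k,l}=0$ for $k\in G_l$, this gives the stated formulas. ∎

**Lemma B.3 (Equations of motion).** *Under (H), the interpolated iterates satisfy, for $i\in G_j$,*

$$\begin{aligned}
\dot a_i&=\chi a_i'-\psi_i+g_i,& \dot r_i&=\Pi s_i+\nu a_i'e_{\bar j}-a_i'\Lambda R-p\Lambda Q\Lambda s_i+\mathrm{Err}_i,\\
\dot a_i'&=\chi a_i-\phi_i+g_i',& \dot s_i&=\Pi r_i+\nu a_ie_{\bar j}-a_i\Lambda S-p\Lambda Q^\top\Lambda r_i+\mathrm{Err}_i',
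\end{aligned} \tag{10}$$

*where*

$$|g_i|,|g_i'|\le\widetilde O(\varepsilon)+\nu\mu,\qquad \|\mathrm{Err}_i\|,\|\mathrm{Err}_i'\|\le C(\varepsilon+\nu D)\mu+C\varepsilon\nu.$$

*Proof.* By symmetry we treat only the image encoder. In the coordinates (3) and in slow time, the gated vector field is $-(p^2\pi_i)^{-1}\nabla_{\hat w_i}L^\circ$. By Lemma B.2, its $a_i$ component is

$$\frac{(1-\nu)a_i'}p+\nu s_{i,\bar j}-\frac1{p^2}\sum_{k\in G_j}\pi_kF'_{ik}\tilde a_k-\frac{1+\sigma^2}p\sum_{k\notin G_j}\pi_kF'_{ik}r_{k,j}, \tag{11}$$

and its $r_i$ component is

$$\Gamma_js_i+\nu a_i'e_{\bar j}-\frac1p\sum_{k\in G_j}\pi_kF'_{ik}\Lambda r_k-\frac1p\sum_{l\ne j}\sum_{k\in G_l}\pi_kF'_{ik}\big(\tilde a_ke_l+p\Lambda r_k^{(j)}\big). \tag{12}$$

Here $r_k^{(j)}$ is $r_k$ with coordinate $j$ set to zero.

*Terms from the same group.* The first three terms of (11) equal

$$\chi a_i'-\psi_i+\nu s_{i,\bar j}+O(\sigma^2/p+\sigma^2D^2\mu^2),$$

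and the last error is $O(\varepsilon)$. The first three terms of (12) equal the explicit terms in (10), plus

$$(\Gamma_j-\Pi)s_i-\sigma^2\alpha_i'\Lambda\mathsf A[\alpha'r].$$

This has norm at most $3\nu D\mu+C\sigma^2D\mu\le C(\nu D+\varepsilon)\mu$.

*Terms from other groups.* By (8), $|F'_{ik}|\le Cp^2\mu$ for $k\notin G_j$. The last term of (11) is therefore $O(dp\mu^2)=O(\varepsilon)$.

In the last term of (12), the orthogonal vectors $e_l$ have coefficients $O(p\mu)$, so they contribute norm $O(p\sqrt d\,\mu)$. The remaining part has norm $O(dp^2D\mu^2)$. Both are $O(\sqrt p\,\mu)=O(\varepsilon\mu)$.

*Gradient errors.* Lemma B.1 and the error allowed in Section 2.1 change the velocity by at most $C\delta d^{-1+\theta/2}\le\varepsilon\mu$.

*Discretization.* The velocity is evaluated at the preceding iterate, at most $O(p^2)$ earlier in slow time. The bounds above and (H) give

$$|\dot a_i|=\widetilde O(\varepsilon/p),\qquad N(\dot r_i)\le C(\mu+\nu).$$

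Within one step, amplitudes thus move by $\widetilde O(p\varepsilon)$, and residuals move by $O(p^2(\mu+\nu))$ in the norm $N$.

The expressions (11) and (12) are polynomials. Differentiate them term by term, using $|r^\top\Lambda s|\le Cp^{-1}N(r)N(s)$. Measure changes by their maximum over neurons, with residuals in the norm $N$. Along the step:

- (11) is $O(1/p)$-Lipschitz in both amplitudes and residuals;
- (12), measured in $N$, is $O(\mu+\nu)$-Lipschitz in amplitudes and $O(1)$-Lipschitz in residuals.

So (11) changes by $\widetilde O(\varepsilon)$ within a step. The expression (12) changes by $O(p(\mu+\nu))$ in $N$, and hence by $O(pD(\mu+\nu))=O(\varepsilon(\mu+\nu))$ in Euclidean norm. ∎

**Lemma B.4 (Relaxation of the amplitudes).** *Assume (H), and let $\Xi$ bound $|\mathsf A[a'\psi+a\phi]|$ and all $|g_i|,|g_i'|$ up to time $\tau$. Then*

$$|\chi(\tau)|\le\frac{3\varepsilon}p\,e^{-\tau/(2p)}+C\Xi,\qquad \int_0^\tau|\chi|\le6\varepsilon+C\Xi\tau.$$

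*Proof.* By (10),

$$p\dot\chi=-\mathsf A[a^2+a'^2]\,\chi+\mathsf A[a'\psi+a\phi]-\mathsf A[a'g+ag'].$$

Here $\mathsf A[a^2+a'^2]\ge1/2$, and $p|\chi(0)|\le3\varepsilon$ by Definition 3.2. Integrating this scalar equation gives both bounds. ∎

## C Dynamics from a Pure State

We prove Theorem 4.1. In each group put

$$X_i=a_i-a_i',\quad Y_i=r_i-s_i,\quad B^2=\mathsf A[X^2+\|Y\|^2],\quad Z^2=\|R\|_\Lambda^2+\|S\|_\Lambda^2.$$

Initially $B+Z=O(\varepsilon)$. We add to (H) the hypothesis

$$B+Z\le d^{-\theta}. \tag{H$'$}$$

Since $\nu\le\delta\le\mu$ and $\nu D\le\varepsilon$, the scalar errors in (10) are $\widetilde O(\varepsilon)$ and the vector errors have norm $O(\varepsilon\mu)$. Also $a_i,a_i'=1+O(\omega)$ and $\tau_*=O(\log d)$.

### C.1 Growth of the Residuals

By (4) and (8), the cubic terms in (10) have $N$-norm $O(\mu^3)$. Therefore, with errors measured in $N$,

$$\dot r_i=\Pi(s_i-\mathsf A[r])+\nu e_{\bar j}+O(\omega\mu),\qquad \dot s_i=\Pi(r_i-\mathsf A[s])+\nu e_{\bar j}+O(\omega\mu). \tag{13}$$

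The homogeneous linear system splits into five components:

| Component | Growth rate |
|---|---|
| $\Pi(r_i+s_i)$ minus its group average | $1$ |
| group average of $\Pi(r+s)$ | $0$ |
| $\Pi(r_i-s_i)$ minus its group average | $-1$ |
| group average of $\Pi(r-s)$ | $-2$ |
| coordinates outside the first $d$ | $0$ |

The projections onto these components are bounded in the maximum $N$-norm. The forcing $\nu e_{\bar j}$ lies in the second component. Variation of constants gives

$$N(r_i-e^\tau u_i),\ N(s_i-e^\tau u_i)\le C\delta+\nu\tau+C\omega\int_0^\tau e^{\tau-\tau'}\mu(\tau')\,d\tau'. \tag{14}$$

Since $N(u_i)\le2\delta$, Gronwall's inequality applied to $e^{-\tau}\mu(\tau)$ yields

$$\mu(\tau)\le C\delta e^{\tau}e^{C\omega\tau}\le2C\delta e^\tau.$$

We choose $C_1$ so that this is at most $\mu_*/2$ for $\tau\le\tau_*$. Substituting into (14) and using $\omega\tau_*=o(d^{-\theta})$ proves (6). It remains to improve the other parts of (H) and (H′).

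### C.2 The Group Amplitude

The definitions give

$$\mathsf A[a's]=R-\mathsf A[a'Y],\qquad \mathsf A[ar]=S+\mathsf A[aY]. \tag{15}$$

Thus $|\mathsf A[a'\psi+a\phi]|\le C(B+Z)^2\le C\varepsilon$. Lemma B.4 applies with $\Xi=\widetilde O(\varepsilon)$ and gives

$$p|\chi|\le4\varepsilon,\qquad\int_0^\tau|\chi|=\widetilde O(\varepsilon). \tag{16}$$

### C.3 The Two Encoders Stay Close

Subtracting the equations in (10), and using $\nu\le\varepsilon$,

$$\dot X_i=-\chi X_i+\phi_i-\psi_i+\widetilde O(\varepsilon),$$

$$\dot Y_i=-\Pi Y_i-a_i'\Lambda R+a_i\Lambda S-p\Lambda(Q\Lambda s_i-Q^\top\Lambda r_i)+O(\varepsilon).$$

We bound $B\dot B=\mathsf A[X\dot X+Y^\top\dot Y]$. Direct expansion gives

$$\mathsf A[Xr-a'Y]=S-R+\mathsf A[XY],\qquad \mathsf A[aY-Xs]=R-S+\mathsf A[XY].$$

So the terms containing $R$ and $S$ contribute

$$-\|R-S\|_\Lambda^2+\mathsf A[XY]^\top\Lambda(R+S)\le CZB^2.$$

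For the cubic term, let $\bar Q=\Lambda^{1/2}Q\Lambda^{1/2}$, and let a bar on a vector denote multiplication by $\Lambda^{1/2}$. Substituting $\bar r=\bar s+\bar Y$, its contribution is

$$-p\,\mathsf A[\bar Y^\top(\bar Q-\bar Q^\top)\bar s]+p\,\mathsf A[\bar Y^\top\bar Q^\top\bar Y].$$

Since $\bar s^\top(\bar Q-\bar Q^\top)\bar s=0$ and $\mathsf A[\bar r\bar s^\top]=\bar Q$, the first summand equals $-\frac p2\|\bar Q-\bar Q^\top\|_F^2\le0$. The second is at most $C\varepsilon B^2$ by (8). Hence

$$B\dot B\le C(|\chi|+Z+\varepsilon)B^2+\widetilde O(\varepsilon)B.$$

By (16) and (H′), the coefficient of $B^2$ has integral $o(1)$. We conclude that

$$B=\widetilde O(\varepsilon). \tag{17}$$

### C.4 The Group Means Stay Small

Differentiating $R=\mathsf A[a'r]$ gives

$$\dot R=\chi\mathsf A[ar]-\mathsf A[\phi r]+\mathsf A[g'r]+(\Pi-p\Lambda Q\Lambda)\mathsf A[a's]-\mathsf A[a'^2]\Lambda R+O(\varepsilon).$$

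Take the inner product with $\Lambda R$ and use (15). Since $\Lambda\Pi\preceq\Lambda^2$,

$$R^\top\Lambda\Pi R-\mathsf A[a'^2]\,R^\top\Lambda^2R\le C\omega Z^2.$$

By (8), $p|R^\top\Lambda^2Q\Lambda R|\le C\varepsilon Z^2$. Therefore

$$\frac12\frac d{d\tau}\|R\|_\Lambda^2+\mathsf A[\phi^2]\le\mathsf A[g'\phi]+C|\chi|(B+Z)Z+C\omega Z^2+C(B+\varepsilon)Z.$$

The vector $\mathsf A[g'r]$ may be large. However, it enters only through

$$\mathsf A[g'\phi]\le\tfrac12\mathsf A[\phi^2]+\widetilde O(\varepsilon^2),$$

and the left side absorbs the first term of this bound.

Add the symmetric inequality for $S$. Then (17) and Young's inequality give

$$\frac d{d\tau}Z^2+\mathsf A[\phi^2+\psi^2]\le C\Big(|\chi|+\frac1{\log d}\Big)Z^2+\widetilde O(\varepsilon^2)(1+|\chi|).$$

The coefficient of $Z^2$ has integral $O(1)$, so

$$Z^2+\int_0^\tau\mathsf A[\phi^2+\psi^2]=\widetilde O(\varepsilon^2). \tag{18}$$

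### C.5 Summary

By Cauchy–Schwarz, (18) and $\pi_i\ge d^{-\theta}$,

$$\int_0^\tau|\psi_i|\le\Big(\frac\tau{\pi_i}\int_0^\tau\mathsf A[\psi^2]\Big)^{1/2}=\widetilde O(d^{-3\theta/2}).$$

The same holds for $\phi_i$. With (10) and (16), this gives

$$|a_i-a_*|,\ |a_i'-a_*|=\widetilde O(d^{-3\theta/2})=o(\omega).$$

Together with $\mu\le\mu_*/2$ and (16)–(18), every inequality in (H) and (H′) has been strictly improved. Both hypotheses therefore hold up to $\tau_*$. Finally, $\|\Pi R\|\le Z=o(1)$. This proves Theorem 4.1. ∎

## D Lifetime and Cutoff

Under (H), the largest feature coordinate of $\hat w_i$ is $\alpha_i\in[0.7,1.6]$. Hence

$$\mathrm{pur}(w_i)=\frac{\alpha_i^2}{\alpha_i^2+\|r_i\|^2}, \tag{19}$$

and similarly for $v_i$. When $D=1$, it follows that $\sqrt{1-\mathrm{pur}(w_i)}$ lies between $\|r_i\|/2$ and $2\|r_i\|$.

### D.1 Proof of Theorem 4.2

**(a)** By (6), all residuals have norm at most $C\delta e^\tau$. They remain below $\lambda/2$ until $\tau=\log(\lambda/\delta)-O(1)$, which gives the lower bound.

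For a neuron with $\|u_i\|\ge c_0\delta$, (6) gives $\|r_i\|\ge c_0\delta e^\tau/2$ once $\tau$ exceeds a constant. At $\tau=\log(4\lambda/(c_0\delta))$ this bound equals $2\lambda$. For large $C_2$, that time exceeds the required constant and is at most $\tau_*$. This gives the upper bound.

**(b)** Work under (H) on the interval $\tau\le4\lambda/\nu=O(d^{-\theta}\log d)$. Since $\mu\le d^{-\theta}=o(\nu)$, (10) shows that $\dot r_i$ and $\dot s_i$ equal $\nu a_*e_{\bar j}+o(\nu)$. So every residual norm is within $\delta$ of $(a_*+o(1))\nu\tau$. In particular $\mu\le5\lambda<\mu_*$.

Since $D=1$, we have $\phi_i,\psi_i=O(\varepsilon)$ and $g_i,g_i'=O(d^{-\theta})$. Lemma B.4 gives $p|\chi|\le4\varepsilon$. With (10), it also shows that the amplitudes move by $O(\varepsilon+d^{-\theta}\tau)=o(\omega)$. Thus (H) persists.

The residuals are below $\lambda/2$ for $\tau\le\lambda/(4\nu)$. They exceed $2\lambda$ at $\tau=4\lambda/\nu$, because $a_*\ge1/\sqrt2$. Hence $p^2T_\lambda=\Theta(\lambda/\nu)$.

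**(c)** Work under (H) on the interval $\tau\le d^{\theta/2}$. Equation (13) uses only (H) and $\nu\le\delta$, so it still applies. For a group of one neuron it reads

$$\dot r=\Pi(s-r)+O(\omega\mu+\nu),\qquad\dot s=\Pi(r-s)+O(\omega\mu+\nu).$$

The linear part does not increase $\|r\|^2+\|s\|^2$. Hence

$$\mu\le\sqrt2\,\delta+Cd^{\theta/2}(\omega\mu+\nu),$$

which gives $\mu\le2\delta<\lambda/2$.

Again $\phi_i,\psi_i=O(\varepsilon)$. By Lemma B.4 and (10), $p|\chi|\le4\varepsilon$ and the amplitudes move by $\widetilde O(\varepsilon d^{\theta/2})=o(\omega)$. So (H) persists, and $p^2T_\lambda\ge d^{\theta/2}$. ∎

### D.2 Proof of Theorem 4.3

Choose

$$D=\sqrt{d/\log d},\qquad\delta=5\sqrt{\log d}/d.$$

Then $D\delta=5d^{-1/2}\le\varepsilon$ and $\nu\le\delta$. There are at most $2d^{2+\theta}$ Gaussian coordinates. By Gaussian and chi-square tail bounds, the state is $(\delta,D)$-pure with probability $1-o(1)$. We may take $\mu_*=d^{-\theta}$, so

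$$\tau_*=(1-\theta)\log d-O(\log\log d).$$

For $i\in G_j$, the seed $u_i$ has $d-1$ independent centered Gaussian coordinates. Since $\pi_i\le1/2$, their variance satisfies

$$\frac1{2d^2}\Big((1-\pi_i)^2+\sum_{k\in G_j\setminus\{i\}}\pi_k^2\Big)\in\Big[\frac1{8d^2},\frac1{d^2}\Big]. \tag{20}$$

So with probability $1-o(1)$, $\|u_i\|^2=\Theta(1/d)$ for all $i$.

At $\tau=\gamma\log d\le\tau_*$, (6) gives

$$\|r_i-d^\gamma u_i\|\le Cd^{-1/2}(\log d+d^{\gamma-\theta})=o(d^{\gamma-1/2}).$$

Thus $\|r_i\|^2=\Theta(d^{2\gamma-1})$, and the same holds for $s_i$. Now (19) gives (7). ∎

## E Downstream Task

We prove Theorem 4.4. Keep the parameters and the event of Section D.2, and put $\rho=\max(1,d^{\gamma-1/2})$. Then

$$\|\hat w_i\|,\|\hat v_i\|=O(\rho),\qquad\mu=\widetilde O(\rho/\sqrt d).$$

With probability $1-o(1)$ over the test noise, all its projections onto $\hat w_i$ and $\hat v_i$ obey the bound used in Lemma B.1. They are then $\widetilde O(\sigma\rho)=o(1)$. We work on this event, which does not depend on $\mathbf P$.

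### E.1 The Scores

An image of class $k$ is $x=c_k+\Delta+\xi$, where $\Delta=(\mathbf P-I)c_k$ lies in the first $d$ coordinates. Its entries are at most $2d^{-1/2}$ in absolute value, so $\|\Delta\|\le2$.

By the estimate (9), the prompt $y_l$ activates exactly the groups $G_j$ with $j\in\{2l-1,2l\}$. Let $j^*$ denote the other index in this set. For $i\in G_j$,

$$\hat h_i(y_l)=a_i'+s_{i,j^*}+\widetilde O(\sigma\rho)=1+o(1).$$

Also $\hat w_i^\top x=\alpha_i\mathbf 1_{k=l}+r_i^\top\Delta+o(1)$. Soft thresholding changes its argument by at most $\beta_i\le1/2$. Hence $\hat f_i(x)-r_i^\top\Delta$ is within $o(1)$ of $[1,2]$ if $l=k$, and within $o(1)$ of $[-1/2,1/2]$ otherwise.

Multiply and sum over the two groups. The terms $\mathsf A[a'r]^\top\Delta$ are $o(1)$ by Theorem 4.1. We obtain

$$\langle f(x),h(y_l)\rangle=t_l+q_l^\top\Delta+\widetilde O(\sigma\rho^2\|\Delta\|)+o(1), \tag{21}$$

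where $t_k\in[2,4]$, $|t_l|\le1$ for $l\ne k$, and

$$q_l=\sum_{j\in\{2l-1,2l\}}\ \sum_{i\in G_j}\pi_i\,s_{i,j^*}\,r_i.$$

### E.2 Correct Classification

If $\mathbf P=I$, then $\Delta=0$ and (21) proves part (a).

If $\gamma<3/4$, then $\|q_l\|$ and $\sigma\rho^2$ are both $\widetilde O(\rho^2/\sqrt d)$, which tends to zero polynomially. So (21) proves part (b).

### E.3 An Admissible Shift That Misclassifies Every Class

Let $\gamma>3/4+\theta/4$. Define $q_l^0$ like $q_l$, with the seeds $u_i$ in place of both $r_i$ and $s_i$.

By (6), $r_i-d^\gamma u_i$ and $s_i-d^\gamma u_i$ have feature coordinates $\widetilde O(d^{\gamma-1-\theta})$ and norm $O(d^{\gamma-1/2-\theta})$. Together with $\sigma\le d^{-1/2-\theta}$, this gives

$$\|q_l-d^{2\gamma}q_l^0\|+\sigma\rho^2=\widetilde O(d^{2\gamma-3/2-\theta}). \tag{22}$$

Put $V_k=q_{k+1}^0-q_k^0$, with class indices modulo $K$. Define $\Delta^{(k)}\in\mathbb R^d$ and $\mathbf P$ by

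$$\Delta^{(k)}_n=d^{-1/2}\operatorname{sign}(V_{k,n})\,\mathbf 1_{n>2K},\qquad \mathbf P=I+\sum_{k=1}^K\Delta^{(k)}e_{2k}^\top.$$

This shift is admissible, depends only on the initial state, and satisfies $(\mathbf P-I)c_k=\Delta^{(k)}$.

We next bound $V_k^\top\Delta^{(k)}$ from below. Condition on the first $2K$ coordinates of all the vectors $U_i$ in (5). Since the seeds average to zero in each group,

$$\sum_{i\in G_j}\pi_iu_{i,j^*}u_{i,n}=\sum_{i\in G_j}\pi_iu_{i,j^*}U_{i,n}.$$

The variables $V_{k,n}$, for $2K<n\le d$, are therefore conditionally independent centered Gaussians with a common variance. The four groups involved contribute independently. Keeping only $G_{2k}$, the variance is at least

$$\frac1{2d^2}\sum_{i\in G_{2k}}\pi_i^2u_{i,2k-1}^2\ge\frac{d^{-\theta}}{2d^2}\,\Sigma_k,\qquad\text{where }\ \Sigma_k=\sum_{i\in G_{2k}}\pi_iu_{i,2k-1}^2.$$

The variable $\Sigma_k$ is a nonnegative Gaussian quadratic form, with mean at least $1/(8d^2)$ by (20). Diagonalizing it writes $\Sigma_k/\mathbb E\Sigma_k$ as a combination of independent $\chi^2_1$ variables, with weights $\ell_n\ge0$ summing to one. For any $\zeta>0$, Markov's inequality gives

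$$\Pr(\Sigma_k\le\zeta\,\mathbb E\Sigma_k)\le e\prod_n(1+2\ell_n/\zeta)^{-1/2}\le e\,(1+2/\zeta)^{-1/2}\le2\sqrt\zeta.$$

Take $\zeta=1/\log d$. With probability $1-o(1)$, for all $k$, the conditional standard deviation of $V_{k,n}$ is at least $c\,d^{-2-\theta/2}/\sqrt{\log d}$. Chebyshev's inequality for the sum of absolute values then gives, with probability $1-o(1)$,

$$V_k^\top\Delta^{(k)}=d^{-1/2}\sum_{2K<n\le d}|V_{k,n}|\ge\frac{c\,d^{-3/2-\theta/2}}{\sqrt{\log d}}\qquad\text{for all }k.$$

Combine this with (21) and (22). For an image $x$ of class $k$,

$$\langle f(x),h(y_{k+1})\rangle-\langle f(x),h(y_k)\rangle\ge\frac{c\,d^{2\gamma-3/2-\theta/2}}{\sqrt{\log d}}-\widetilde O(d^{2\gamma-3/2-\theta})-6.$$

The right side tends to infinity because $\gamma>3/4+\theta/4$. So an image of any class is misclassified with probability $1-o(1)$, which proves part (c). ∎
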